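# The cost of the diagonal when estimating mixed memberships from many network layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed memberships in a multi-layer network can be estimated by vertex hunting on the sum of squared adjacency matrices, with the diagonal either kept (SPSoS) or removed (SPDSoS). For $n$ nodes, $L$ layers and sparsity $\rho$, Qing (2024) stated per-node error bounds with bias terms $1/(\rho n)$ and $1/n$, respectively. We determine how far these terms can be improved.

Put $d=\rho n$. We assume a well-conditioned model with a fixed number of communities, polynomially many layers with $L\min(1,d^2)\ge n^\gamma$, and memberships whose limiting law has a density and full support. Up to constant factors and an additive off-diagonal noise term, the error of SPSoS is then
$$\min\Big\{1,\ \frac{\Delta}{d}+\sqrt{\frac{\log n}{d^3L}}+\frac1n\Big\},$$
where $\Delta$ measures the spread of the expected total degrees. In the same sense, the error of SPDSoS is $1/n$. Hence SPSoS is consistent if and only if $d\gg\Delta$ and $d^3L\gg\log n$. We also find, with exact constants, the thresholds at which its eigenvectors localize. Finally, we construct a network with three membership profiles on which, for fixed $n$ and growing $L$, SPSoS is consistent and SPDSoS is not.

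## 1 Introduction

A multi-layer network records several kinds of relations among the same nodes, such as the trade in different products among countries. A single layer may be too sparse to reveal any communities, so spectral methods first combine the layers into one matrix.

Under the multi-layer stochastic block model, Han et al. (2015) and Paul and Chen (2020) analyzed the sum of the adjacency matrices. Signals from different layers can cancel in this sum. Lei and Lin (2023) therefore summed the squared adjacency matrices and deleted the diagonal, and they illustrated by simulation that the deletion matters. Lei et al. (2024) showed, under the low-degree conjecture, that the resulting sparsity threshold $\rho n\approx L^{-1/2}$ is nearly optimal for efficient algorithms. Xie (2024) proved entrywise bounds and corrected the bias that remains after deletion. Recent work treats optimal estimation of common subspaces (Agterberg, 2026) and mixed memberships with layer-specific degree corrections (Park and Arroyo, 2026).

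Qing (2024) studied the multi-layer version of the mixed membership model of Airoldi et al. (2008), using vertex hunting as in Mao et al. (2021). That paper treats the sum of squares both with and without its diagonal. It concludes that the debiased method is always the better one, and that both are consistent as $n$ or $L$ grows. These conclusions are drawn from upper bounds alone.

The closest lower bound that we know is due to Florescu and Perkins (2016). They consider a bipartite block model with two pure communities and equal expected degrees. Up to logarithmic factors, they locate the density below which singular vectors localize, which corresponds to $\rho n\approx L^{-1/3}$ here. The exponent $1/3$ and its explanation through high-degree nodes are theirs. Zhang et al. (2022) showed for principal component analysis that keeping and deleting the diagonal can each cause bias. Neither result gives the error of a membership estimator. Such an estimator selects vertices from the data, discards negative weights and normalizes rows, and each step can hide an error in the eigenvectors.

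Our contributions are as follows. The first three assume a well-conditioned model, polynomially many layers, and a membership law with a density and full support (Assumptions 1 and 2 and Condition 1).

- We prove upper and lower bounds for the per-node errors of both methods. They agree up to constants and an additive noise term. The lower bounds hold for every model sequence satisfying the assumptions.
- We obtain a necessary and sufficient condition for the consistency of SPSoS. Qing's term $1/(\rho n)$ cannot be improved when expected degrees differ by a constant factor. It can be replaced by a much smaller term when they agree.
- We give exact thresholds for the localization of each leading eigenvector, covering both unequal expected degrees and random degree fluctuations.
- We construct an example in which debiasing turns a consistent estimator into an inconsistent one, with $n$ fixed and $L\to\infty$.

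Section 2 gives the model and Section 3 the methods. Section 4 states the main results, Section 5 presents examples, and Section 6 concludes. All proofs are in Appendix A.

*Notation.* For a matrix $Y$, we write $Y'$ for its transpose and $Y_i$ for its $i$-th row. Its spectral norm, Frobenius norm, largest absolute row sum and largest absolute entry are $\|Y\|$, $\|Y\|_F$, $\|Y\|_\infty$ and $\|Y\|_{\max}$. Its $k$-th largest eigenvalue is $\lambda_k(Y)$. Points of the probability simplex are row vectors, and $e_k$ is the $k$-th vertex. We write $u\wedge v=(u_kv_l-u_lv_k)_{k,l}$, and $\bar\Phi$ is the standard normal upper tail. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2 Multi-layer mixed membership stochastic block model

Let $\Pi\in[0,1]^{n\times K}$ have rows $\pi_1,\dots,\pi_n$ in the simplex. As in Qing (2024), $K$ is known and each community $k$ has a pure node, that is, a node with $\pi_i=e_k$.

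**Definition 1.** Given symmetric $B_1,\dots,B_L\in[0,1]^{K\times K}$ and $\rho\in(0,1]$, put $\Omega_l=\rho\Pi B_l\Pi'$. The adjacency matrices $A_l$ are symmetric, with independent entries $A_l(i,j)\sim\mathrm{Bernoulli}(\Omega_l(i,j))$ for $i\le j$ and $l\le L$.

Define
$$d=\rho n,\quad N=d^2L,\quad G=\frac{\Pi'\Pi}{n},\quad M=\frac1L\sum_lB_lGB_l,\quad b=\frac1{nL}\sum_lB_l\Pi'\mathbf 1 .$$
The total degree $D_i=\sum_{l,j}A_l(i,j)$ has mean $dL\,\pi_ib$. We measure the spread of these means by
$$\Delta=b_{\max}-b_{\min}\in[0,1].$$

## 3 Spectral methods and the role of the diagonal

SPSoS uses the matrix $\sum_lA_l^2$, whose diagonal is $(D_i)$. SPDSoS uses the same matrix with zero diagonal, denoted $S_{\rm sum}$. Both continue as follows.

1. Compute orthogonal eigenvectors $V=(v_1,\dots,v_K)$ for the $K$ eigenvalues of largest magnitude. We scale them so that $V'V=nI$.
2. Run successive projection (SP): select a row of largest norm, project all rows onto its orthogonal complement, and repeat until $K$ rows are selected. Call their index set $\hat{\mathcal I}$.
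3. Put $Z=V\,V(\hat{\mathcal I},:)^{-1}$. Obtain $\hat\pi_i$ by normalizing $\max(0,Z_i)$ to sum to one. If this row is zero, put $\hat\pi_i=e_1$.

The per-node error is
$$\mathrm{err}=\min_{\mathcal P}\max_i\|\hat\pi_i-\pi_i\mathcal P\|_1,$$
where $\mathcal P$ ranges over permutation matrices.

Let $P=\Pi M\Pi'/n$ and $E=(S_{\rm sum}-\mathbb ES_{\rm sum})/N$. Then $\sum_l\Omega_l^2=NP$. After division by $N$ and a shift by a multiple of the identity, each of the two aggregate matrices has the form
$$X=\mathrm{diag}(\xi)+P+E,\qquad \mathbb E\xi_i=\delta(\pi_i). \tag{1}$$
For SPSoS,
$$\xi_i=\frac{D_i-dLb_{\max}}{N}-P_{ii},\qquad \delta(\pi)=\frac{\pi b-b_{\max}}d-\frac{\pi M\pi'}n .$$
For SPDSoS, $\xi_i=-P_{ii}$ and $\delta(\pi)=-\pi M\pi'/n$.

If only $P$ were present in (1), we would have $Z=\Pi$. The next lemma describes exactly how the other terms deform this ideal simplex. It does not require them to be small.

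**Lemma 1.** We have $\|Z\|_{\max}\le2^K$. Moreover, with $W=M\Pi'Z/n$, there is a $K\times K$ matrix $\Gamma$ whose eigenvalues are the selected eigenvalues of $X$ and which satisfies
$$Z_i(\Gamma-\xi_iI)=\pi_iW+(EZ)_i\qquad\text{for every } i. \tag{2}$$

## 4 Main results

In this section $n\to\infty$, and $L$, $\rho$, $\Pi$ and the $B_l$ may depend on $n$. The first assumption corresponds to Condition 1 and Assumption 4 of Qing (2024). Individual layers may be singular.

**Assumption 1.** $K\ge2$ is fixed, $\lambda_K(G)\ge c_0$, and $\lambda_K(L^{-1}\sum_lB_l^2)\ge c_0$ for a constant $c_0>0$.

**Assumption 2.** $L\min(1,d^2)\ge n^\gamma$ and $L\le n^{1/\gamma}$ for a constant $\gamma\in(0,1/2)$.

Assumption 2 allows $d$ to come within an arbitrarily small power of $n$ of the threshold $L^{-1/2}$. Define
$$\varepsilon=\sqrt{\frac{(1+d)\log n}{d^2L}},\qquad \sigma=\sqrt{\frac{\log n}{d^3L}},\qquad \tau=\frac\Delta d+\sigma+\frac1n .$$
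Here $\varepsilon$ is the off-diagonal noise level, which tends to zero. The quantity $\tau$ is the size of the diagonal in (1) for SPSoS.

**Theorem 1** (Upper bounds). Under Assumptions 1 and 2, with probability $1-O(n^{-2})$,
$$\mathrm{err}(\mathrm{SPSoS})\le C(\min\{1,\tau\}+\varepsilon),\qquad \mathrm{err}(\mathrm{SPDSoS})\le C(n^{-1}+\varepsilon).$$

For $d=O(1)$, the second bound is the rate stated in Theorem 2 of Qing (2024). For large $d$ it has the additional term $\sqrt{\log n/(dL)}$. That term also appears in Theorem 3.1 of Xie (2024), which allows fewer layers but requires each layer to be well conditioned. We do not rely on Qing's row-sum estimate, whose proof applies Bernstein's inequality to a fixed sign vector although the maximizing signs depend on the data.

For the lower bounds, the memberships must be spread over the simplex.

**Condition 1.** The empirical law of $\pi_1,\dots,\pi_n$ converges weakly to a law $\mu$ that is absolutely continuous on the simplex and has full support.

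This holds almost surely if we take $K$ pure nodes and draw the other rows independently from any fixed Dirichlet law.

**Theorem 2** (Lower bounds). Under Assumptions 1 and 2 and Condition 1, for every $p>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-p$,
$$\mathrm{err}(\mathrm{SPSoS})\ge c\min\{1,\tau\}-\varepsilon,\qquad \mathrm{err}(\mathrm{SPDSoS})\ge c\,n^{-1}-\varepsilon .$$
The constant $c$ may depend on the model sequence.

The two theorems immediately give the following corollary, in which orders hold in probability.

**Corollary 1.** Under Assumptions 1 and 2 and Condition 1:

1. $\mathrm{err}(\mathrm{SPSoS})\to0$ in probability if and only if $\Delta/d\to0$ and $d^3L/\log n\to\infty$.
2. If $d\to0$, then $\mathrm{err}(\mathrm{SPSoS})\asymp\min\{1,\tau\}$.
3. If $\Delta\ge c$ and $L\gg d\log n$, then $\mathrm{err}(\mathrm{SPSoS})\asymp\min\{1,1/d\}$.
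4. If $\varepsilon=o(1/n)$, then $\mathrm{err}(\mathrm{SPDSoS})\asymp1/n$.

Parts 3 and 4 show that both of Qing's bias terms are attained. Parts 1 and 2 show exactly how much is gained when the expected degrees are nearly equal.

We next describe the transition that occurs when $\tau$ is of constant order. Suppose that
$$M\to M_0,\qquad \frac{b-b_{\max}\mathbf 1}{d}\to\beta\in\mathbb R^K,\qquad \sqrt{2b_{\max}}\,\sigma\to\sigma_0<\infty. \tag{3}$$
For $\lambda>0$, define
$$F(\lambda)=M_0^{1/2}\int\frac{\pi'\pi}{\lambda-\pi\beta}\,d\mu(\pi)\;M_0^{1/2},\qquad f_k=\lim_{\lambda\downarrow\sigma_0}\lambda_k(F(\lambda))\in(0,\infty].$$

**Theorem 3** (Localization thresholds for SPSoS). Suppose that Assumptions 1 and 2, Condition 1 and (3) hold, and that no $f_k$ equals one. Let $r=\#\{k:f_k>1\}$. The following statements hold in probability.

1. For $k\le r$, let $\lambda_k^*>\sigma_0$ solve $\lambda_k(F(\lambda_k^*))=1$, and put $w_k=M\Pi'v_k/n$. Then $\|w_k\|\ge c$ and
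$$\frac1n\sum_i\Big(v_k(i)-\frac{\pi_iw_k}{\lambda_k^*-\pi_i\beta}\Big)^2\to0 .$$
2. For $r<k\le K$, we have $\Pi'v_k/n\to0$, and a set of $o(n)$ nodes carries a fraction $1-o(1)$ of $\|v_k\|^2$.
3. If $1\le r<K$, even the average error $\min_{\mathcal P}n^{-1}\sum_i\|\hat\pi_i-\pi_i\mathcal P\|_1$ is bounded away from zero.

An eigenvector that survives is thus a ratio of affine functions of the membership. An eigenvector that localizes is asymptotically orthogonal to every column of $\Pi$.

## 5 Examples

*Example 1: Unequal degrees.* Let $K=2$, let $\mu$ be uniform, and let every $B_l$ equal $\mathrm{diag}(1,1/2)$. Fix $d$, and let $L$ satisfy Assumption 2. Then $\sigma_0=0$, $\beta=(0,-1/(4d))'$ and $(M_0^{-1})_{22}=16$. As $\lambda\downarrow0$, the inverse of the integral in $F$ tends to $\mathrm{diag}(0,1/(2d))$. Hence $f_1=\infty$ and $f_2=d/8$. The second eigenvector localizes for $\rho n<8$ and survives for $\rho n>8$. SPSoS is inconsistent on both sides of this threshold, while SPDSoS is consistent on both.

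*Example 2: Equal degrees.* If $\Delta=0$, then $F(\lambda)$ has eigenvalues $\lim\lambda_k(MG)/\lambda$. The threshold for the $k$-th eigenvector is therefore
$$(\rho n)^3L=(1+o(1))\frac{2b_{\max}}{\lambda_k(MG)^2}\,\log n .$$

*Example 3: Qing's simulation design.* There the entries of $B_l$ are independent and uniform on $[0,1]$, up to symmetry. This gives $\Delta=O_P(L^{-1/2})$, so for $d\ge1$ the two bounds in Theorem 1 have the same order. This agrees with the very similar errors reported for the two methods.

*Example 4: Debiasing can hurt.* Let $K=2$ and $n=7m$. Take $m$ nodes with membership $e_1$, $2m$ with $e_2$, and $4m$ with $(1/2,1/2)$. For any $\rho\in(0,1]$, put
$$a=\frac4{9-3\rho},\qquad p=\frac{3a^2}{1+3a^2}.$$
Let $\lfloor pL\rfloor$ layers have $B_l=\mathrm{diag}(1,0)$, and let the others have $B_l=\mathrm{diag}(0,a)$. Assumption 1 holds for large $L$.

**Theorem 4.** There is an absolute constant $m_0$ such that, in Example 4, if $m\ge m_0$ and $\zeta:=\rho^{-2}\sqrt{n/L}\to0$, then
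$$\mathrm{err}(\mathrm{SPSoS})=O_P(\zeta),\qquad \mathrm{err}(\mathrm{SPDSoS})=\frac7{4n}+O(n^{-2})+O_P(\zeta).$$
In particular, for fixed $m\ge m_0$ and fixed $\rho$, only SPSoS is consistent as $L\to\infty$.

The debiased method is therefore not always better, even up to a constant factor. Taking $\rho=1$ and $L=n^4$ also shows that Condition 1 cannot simply be omitted from Theorem 2.

## 6 Conclusion

With polynomially many layers and memberships spread over the simplex, keeping the diagonal costs $\min\{1,\tau\}$ per node and deleting it costs $1/n$, up to the noise term $\varepsilon$. These lower bounds concern the two algorithms and are not minimax bounds. We have not treated polylogarithmic numbers of layers, and the lower bounds do not cover a positive fraction of pure nodes. Example 4 shows that exact cancellations can occur for discrete membership laws.

## Appendix A. Proofs

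To treat both methods together, set $\sigma=0$ and $\tau=1/n$ for SPDSoS. Write $\bar\tau=\min\{1,\tau\}$ and $\alpha=\gamma/3$.

The entries of $M$ lie in $[0,1]$, and $M\succeq c_0^2I$. Also $b_{\min}\ge c_0^2$, because $(\Pi'\mathbf 1/n)_k\ge G_{kk}$ and $(B_l\mathbf 1)_k\ge(B_l^2)_{kk}$.

The matrix $\sum_lA_l^2$ is positive semidefinite. For SPDSoS, Lemma 2 gives $\|X-P\|\to0$. In both cases the selected eigenvalues are therefore the $K$ largest eigenvalues of $X$. Since $P\succeq0$,
$$\lambda_K(X)\ge\xi_{(K)}-\|E\|, \tag{4}$$
where $\xi_{(K)}$ is the $K$-th largest $\xi_i$.

### A.1 Proof of Lemma 1

Express the rows of $V$ in the orthonormal basis obtained by Gram–Schmidt from the selected rows. By the selection rule, the $k$-th selected row has the largest absolute $k$-th coordinate. Divide each column by that coordinate. The resulting matrix $\tilde V$ has entries in $[-1,1]$, and $\tilde V(\hat{\mathcal I},:)$ is triangular with unit diagonal. Back substitution in $Z=\tilde V\tilde V(\hat{\mathcal I},:)^{-1}$ gives $\|Z\|_{\max}\le 2^K$.

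If $XV=V\Lambda$ and $T=V(\hat{\mathcal I},:)$, then $XZ=Z\Gamma$ with $\Gamma=T\Lambda T^{-1}$. Row $i$ of this identity is (2). ∎

We will often use the fact that every $x$ in the span of $V$ satisfies $x=Zx(\hat{\mathcal I})$.

### A.2 Proof of Theorem 1

**Lemma 2.** Under Assumptions 1 and 2, each of the following holds with probability $1-O(n^{-3})$.

(a) $\max_i|\xi_i-\delta(\pi_i)|\le C\sigma$, and hence $\max_i|\xi_i|\le C\tau$.

(b) $\|E\|\le n^{-\alpha}$.

(c) $\|Ex\|_\infty\le C\varepsilon\|x\|_\infty$ for any given deterministic vector $x$.

(d) $\|E\|_\infty\le C$.

*Proof.* Since $dL\ge n^\gamma$, Bernstein's inequality gives $|D_i-\mathbb ED_i|\le C\sqrt{dL\log n}$ for all $i$. This proves (a). It also shows that every degree in every layer is at most $D_*=C(d+\log n)$, with a failure probability that can be made any fixed negative power of $n$.

For (b), let $S_l$ be the off-diagonal part of $A_l^2$. On the degree event, $\|S_l\|\le D_*^2$. A row sum of $\mathbb ES_l^2$ counts, in expectation, certain walks of length four whose first two edges are distinct. Those two edges contribute at most $d^2$. Each later step uses a new edge or one of at most three earlier edges. Hence $\|\mathbb ES_l^2\|\le d^2(d+3)^2$.

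Truncate each layer on its degree event, which changes the mean negligibly. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
$$N\|E\|\le C\big(d(d+3)\sqrt{L\log n}+D_*^2\log n\big).$$
Assumption 2 now yields (b).

For (c), take $\|x\|_\infty=1$, fix $i$, and put $y_{lm}=\sum_{j\ne i}A_l(m,j)x_j$. Then
$$N(Ex)_i=\sum_{l,m}\big(A_l(i,m)-\Omega_l(i,m)\big)y_{lm}+\sum_{l,m}\Omega_l(i,m)\big(y_{lm}-\mathbb Ey_{lm}\big).$$
Split the first sum into the parts $m=i$ and $m\ne i$. Within each part, the multipliers $y_{lm}$ are independent of the variables $A_l(i,m)$. On the events above, $|y_{lm}|\le D_*$ and
$$\rho\sum_{l,m}y_{lm}^2\le\rho\,\mathbf 1'\Big(\sum_lA_l^2\Big)\mathbf 1\le Cd(N+dL)=CN(1+d).$$
Conditional Bernstein bounds each part by $C(\sqrt{N(1+d)\log n}+D_*\log n)\le CN\varepsilon$. The second sum is linear in independent edges, with coefficients at most $2\rho$ and variance at most $4\rho N$, so it obeys the same bound. A union bound over $i$ proves (c).

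Finally, $S_{\rm sum}\ge0$ implies
$$|E_{ij}|\le E_{ij}+2P_{ij}\le E_{ij}+2/n. \tag{5}$$
Thus (c) with $x=\mathbf 1$ proves (d). ∎

The next lemma is deterministic, so it applies to vectors that depend on $E$. The use of $\ell_p$ norms for eigenvectors follows Abbe et al. (2022).

**Lemma 3.** Suppose that $\|E\|\le n^{-\alpha}$, $\|E\|_\infty\le C_0$, and $|x_i|\le C_1(|(Ex)_i|+t)$ for all $i$, where $C_0,C_1\ge1$. Then $\|x\|_\infty\le Ct$ for large $n$, with $C$ depending only on $C_0,C_1,\alpha$.

*Proof.* Take $p=2\alpha\log n/\log(2C_0C_1)$. The Riesz–Thorin theorem gives $\|E\|_{p\to p}\le C_0n^{-2\alpha/p}=1/(2C_1)$. Hence $\|x\|_\infty\le\|x\|_p\le2C_1n^{1/p}t$, and $n^{1/p}$ is a constant. ∎

We use the following form of Theorem 3 of Gillis and Vavasis (2014). Suppose that $\Pi$ has a pure row for each community, and that the singular values of $T_0$ lie in $[c,C]$. If $\|V-\Pi T_0\|_{\max}\le t$ and $t$ is below a sufficiently small constant, then SP returns $\|V(\hat{\mathcal I},:)-T_0\|_{\max}\le C't$ after reordering.

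Suppose first that $\tau$ is below a small constant. By Weyl's inequality, the selected eigenvalues $\Lambda$ lie in $[c,C]$. Put $T_0=M\Pi'V\Lambda^{-1}/n$ and $R=V-\Pi T_0$. Then $\|T_0\|\le C$ and
$$R\Lambda-\mathrm{diag}(\xi)R=ER+(\mathrm{diag}(\xi)\Pi+E\Pi)T_0 .$$
Lemmas 2 and 3, applied to each column, give $\|R\|_{\max}\le C(\tau+\varepsilon)$. Consequently $T_0'GT_0=I+O(\tau+\varepsilon)$, so $T_0$ is well conditioned. The result on SP now gives, after relabeling,
$$\|Z-\Pi\|_{\max}\le C(\bar\tau+\varepsilon). \tag{6}$$
If $\tau$ is not small, (6) holds for every labeling by Lemma 1. Taking positive parts and normalizing changes the bound by at most a constant factor. ∎

### A.3 Proof of Theorem 2

We first count nodes of unusually high degree.

**Lemma 4.** Consider SPSoS with $d\le1$, and let $s_i^2=\mathrm{Var}(\xi_i)=(1+O(\rho))\pi_ib/(d^3L)$. Fix a deterministic set $J$ and numbers $x_i\in[0,\log n]$, and put $m=\sum_{i\in J}\bar\Phi(x_i)$. The number of $i\in J$ with $\xi_i-\delta(\pi_i)\ge x_is_i$ has mean $(1+o(1))m$. If $m\to\infty$, this number is $(1+o_P(1))m$.

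*Proof.* We use Cramér's theorem in the form of Feller (1943). A sum of independent centered variables bounded by one, with total variance $\nu\to\infty$, exceeds $x\sqrt\nu$ with probability $(1+o(1))\bar\Phi(x)$, uniformly for $0\le x=o(\nu^{1/6})$. Here $\nu\asymp dL\ge n^\gamma$, which gives the mean.

For $i\ne j$, the degrees $D_i$ and $D_j$ share only the term $\sum_lA_l(i,j)$. With probability $1-n^{-3}$, its deviation is at most $C(\sqrt{dL\log n/n}+\log n)=o(\sqrt{dL}/\log n)$. Removing this term changes the normal tails by factors $1+o(1)$ and leaves independent sums. The joint probability for $i,j$ is therefore at most $(1+o(1))\bar\Phi(x_i)\bar\Phi(x_j)+n^{-3}$. Chebyshev's inequality finishes the proof. ∎

**Setting up a contradiction.** If the theorem fails for one of the methods, there are $\kappa_n\to0$ and a subsequence along which
$$\mathrm{err}+\varepsilon\le\kappa_n\bar\tau \tag{7}$$
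has probability bounded below. We pass to further subsequences freely. We may thus assume that $\tau\to\tau_0\in[0,\infty]$, that $\sigma/\tau\to\sigma_1$, and that $\delta/\tau$ converges to a polynomial $\delta_0$ of degree at most two.

If $\sigma_1=0$, then $\delta_0$ is not constant. Indeed, the second derivative of $\delta$ along an edge of the simplex has order $1/n$, and for SPSoS its values at the vertices have range $\Delta/d+O(1/n)$.

If $\sigma_1>0$, then $d\le1$ eventually, because $d>1$ implies $\sigma\le\varepsilon=o(\tau)$.

Besides Lemma 2, with (c) applied to the columns of $\Pi$, we require the following three properties. They hold on events of probability tending to one. A countable family of requirements is handled by imposing its first $k_n$ members, with $k_n\to\infty$ slowly.

**(P1)** For every continuous $g$ on the simplex, $\max_i|\sum_jE_{ij}g(\pi_j)|\to0$. For every closed set $\mathcal C$,
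$$\limsup_n\max_i\sum_{j:\pi_j\in\mathcal C}|E_{ij}|\le2\mu(\mathcal C).$$
The first assertion follows from Lemma 2(c) for monomials, together with Lemma 2(d) and polynomial approximation. The second follows from (5), using continuous majorants of $1_{\mathcal C}$.

**(P2)** If $\sigma_1>0$, every fixed ball in the simplex eventually contains at least $n^{1-\alpha/2}$ nodes with $\xi_i\ge\delta(\pi_i)+c\sigma$, and at least $n^{1-\alpha/2}$ nodes with $\xi_i\le\delta(\pi_i)$. The constant $c$ does not depend on the ball. This follows from Lemma 4 with $x_i=\sqrt{\alpha\log n/2}$ and with $x_i=0$.

**(P3)** Suppose that $\sigma_1>0$ and $\tau_0>0$. Put $s=\sqrt{b_{\max}/(d^3L)}$, so that $s\ge c/\sqrt{\log n}$. Let $k_*$ minimize $b_k$. There is $u=(1+o(1))s\sqrt{2\log n}$ such that the sets
$$H=\{i:\xi_i\ge u\}\ \subset\ H^+=\{i:\xi_i\ge s\sqrt{\log n}\}$$
satisfy
$$|H|\le\log n,\quad |H^+|\le\sqrt n,\quad \xi_{(K)}\ge u+\frac s{\log n},\quad \max_i\xi_i=u+o(\sigma).$$
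Moreover, $H$ does not meet $U=\{i:\|\pi_i-e_{k_*}\|_1\le\kappa_n\}$.

To prove (P3), note that $|U|=o(n)$. Choose $R_n\to\infty$ with $R_n=o(\log n)$ and $R_n|U|/n\to0$. Define $u$ by
$$\sum_i\bar\Phi\big((u-\delta(\pi_i))/s\big)=R_n .$$
We have $-C\sigma\le\delta\le0$. By full support, for each $a>0$ a positive fraction of nodes have $\delta(\pi_i)\ge-a\sigma$. This gives the stated size of $u$.

Since $\Delta\le Cd\sigma\le Cn^{-\gamma/2}\sqrt{\log n}$, replacing $s_i$ by $s$ changes the relevant tails by factors $1+o(1)$. Replacing $u$ by $u+s/\log n$ does the same. Lemma 4 and Markov's inequality now give the four displayed estimates.

Finally, nodes in $U$ have $\pi_ib\le b_{\min}+\kappa_n\Delta$, whereas all but $o(n)$ nodes satisfy the reverse inequality. The quadratic part of $\delta$ is $o(s/\log n)$. Hence each node of $U$ lies in $H$ with probability at most $(1+o(1))R_n/n$, and a union bound completes (P3).

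For each $n$, we now fix an outcome satisfying (7) and all these properties. The rest of the proof is deterministic.

Label the columns of $Z$ so that the identity permutation attains $\mathrm{err}$. Then (6) holds for this labeling, and the selected nodes $i_1,\dots,i_K$ satisfy $\|\pi_{i_k}-e_k\|_1\le\mathrm{err}$. Since $Z_{i_k}=e_k$, equation (2) at these nodes gives
$$\Gamma-W=\mathrm{diag}(\xi_{i_k})+(EZ)(\hat{\mathcal I},:)+o(\bar\tau). \tag{8}$$
By (6) and Lemma 2, $\|EZ\|_{\max}\le C\bar\tau$. We may therefore assume that $W\to W_0$ and $(\Gamma-W)/\tau\to\Gamma_0$.

Let $J_a=\{i:\min_k\pi_i(k)>a\}$ and $\omega(a)=\mu\{\min_k\pi(k)\le a\}$. Note that $\omega(a)\to0$ as $a\to0$. For fixed $a>0$ and large $n$, all entries of $\hat\pi_i$ are positive on $J_a$. No weight is discarded at these nodes, so
$$Z_i=\theta_i\hat\pi_i,\qquad 0<\theta_i\le C\qquad(i\in J_a). \tag{9}$$
We will also use the implication
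$$0\le x_i\le C\ \text{ for all } i,\quad \sum_ix_i\ge cn\quad\Longrightarrow\quad M\Pi'x/n\ge c'\mathbf 1 . \tag{10}$$
It holds because half the mass of $x$ lies on $J_a$ for small $a$, and $M$ is nonnegative with diagonal bounded below.

#### Case I: $\|Z\|_F^2\ge cn$

By (9), each column of $Z$ has a positive part with sum at least $cn$ and a negative part with sum $o(n)$. By (10), every entry of $W_0$ is positive.

Write $EZ=E\Pi+E(Z-\Pi)$. By (6) and Lemma 2(b), at most $n^{1-\alpha}$ rows of the second term have norm above $n^{-\alpha/4}\bar\tau$. Call the other nodes *good*. They satisfy $(EZ)_i=o(\bar\tau)$ uniformly.

On $J_a$, equations (2) and (9) imply
$$\hat\pi_i(\Gamma-\xi_iI)\wedge\big(\pi_iW+(EZ)_i\big)=0 .$$
Substitute $\Gamma=W+(\Gamma-W)$, use $\pi_iW\wedge\pi_iW=0$, and divide by $\tau$. For good nodes in $J_a$, this gives
$$\pi_i\big(\Gamma_0-(\xi_i/\tau)I\big)\wedge\pi_iW_0=o(1). \tag{11}$$

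*Step 1: $\sigma_1=0$.* Since $W_0(1,2)>0$, there is an interior point $\pi$ near $e_1$ with $\pi\wedge\pi W_0\ne0$. If $\sigma_1>0$, (P2) provides two sequences of good nodes whose memberships tend to $\pi$ and whose values of $\xi_i/\tau$ have different limits. Subtracting their equations (11) gives a contradiction.

Consequently $\xi_i/\tau=\delta_0(\pi_i)+o(1)$ uniformly in $i$. By full support and continuity,
$$\pi(\Gamma_0-\delta_0(\pi)I)\wedge\pi W_0=0\quad\text{on the whole simplex.} \tag{12}$$

*Step 2: $\Gamma_0=\mathrm{diag}(\delta_0(e_k))$.* By (8), it suffices to prove $\|EZ\|_{\max}=o(\tau)$. This is immediate if $\tau_0=\infty$, so assume $\tau_0<\infty$.

Put
$$g(\pi)=\pi W_0\mathbf 1,\qquad h(\pi)=\pi\Gamma_0\mathbf 1-\delta_0(\pi),\qquad \phi=(Z\mathbf 1-\mathbf 1)/\tau .$$
The vector $\phi$ is bounded by (6), and $\theta_i=1+\tau\phi_i$ on $J_a$. Multiply (2) on the right by $\mathbf 1/\tau$, and use (9) and $E\mathbf 1=o(\tau)$. On $J_a$ we get
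$$\phi_i\,(g+\tau_0h)(\pi_i)+h(\pi_i)=(E\phi)_i+o(1). \tag{13}$$
At good nodes the right side is $o(1)$, which implies $\theta_i(g+\tau_0h)(\pi_i)=g(\pi_i)+o(1)$. Since $0<\theta_i\le C$ and $g\ge c$, full support gives $g+\tau_0h\ge c$ on the simplex. Thus $\phi^*=-h/(g+\tau_0h)$ is continuous.

Let $y_i=(\phi_i-\phi^*(\pi_i))1\{i\in J_a\}$. By (13) and (P1),
$$|y_i|\le C\big(|(Ey)_i|+\omega(a)+o(1)\big),$$
with $C$ independent of $a$. Lemma 3 gives $\|y\|_\infty\le C\omega(a)+o(1)$. Hence $(Z_i-\pi_i)/\tau$ is within $C\omega(a)+o(1)$ of $\phi^*(\pi_i)\pi_i$ on $J_a$, and it is bounded elsewhere. Using (P1) again gives $\|EZ\|_{\max}/\tau\le C\omega(a)+o(1)$. Let $a\to0$.

*Step 3: $\delta_0$ is constant.* On the edge $\pi=te_k+(1-t)e_l$, write
$$\delta_0(\pi)=\delta_0(e_l)+q_1t+q_2t(1-t).$$
By Step 2, the $(k,l)$ entry of (12), divided by $t(1-t)$, reads
$$(q_1-q_2t)(\pi W_0)_l+\big(q_1+q_2(1-t)\big)(\pi W_0)_k=0 .$$
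Letting $t\to0$ and $t\to1$ gives
$$q_1\big(W_0(l,l)+W_0(l,k)\big)=-q_2W_0(l,k),\qquad q_1\big(W_0(k,l)+W_0(k,k)\big)=q_2W_0(k,l).$$
All entries of $W_0$ are positive, so $q_1=q_2=0$. A polynomial of degree at most two on a simplex is determined by its values on the edges. Thus $\delta_0$ is constant, which contradicts $\sigma_1=0$.

#### Case II: $\|Z\|_F^2=o(n)$ and $\sigma_1=0$

Here $W_0=0$, and (6) forces $\tau_0>0$. So the method is SPSoS, and $\delta_0$ is affine with maximum $0$ and minimum $-1$.

By (4) and full support, all eigenvalues of $\Gamma_0=\lim\Gamma/\tau$ are nonnegative. For each $a>0$, equation (2) therefore gives
$$\|Z_i\|\le C_a\big(\|(EZ)_i\|+o(1)\big)\quad\text{whenever }\delta_0(\pi_i)\le-a. \tag{14}$$

We claim that, for every $j\ge0$, the rows of $EZ$ tend uniformly to zero outside a set $\mathcal B_j$ with $|\mathcal B_j|\le n^{1-j\alpha}$. The case $j=0$ is trivial.

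Given $\mathcal B_j$, write $Z=Z^{(1)}+Z^{(2)}$, where $Z^{(1)}$ keeps the rows in $\mathcal B_j$. By (14) and (P1),
$$\limsup\|EZ^{(2)}\|_{\max}\le C\mu\{\delta_0\ge-a\}$$
for every $a>0$. The right side tends to zero with $a$, so $\|EZ^{(2)}\|_{\max}\to0$. Also $\|EZ^{(1)}\|_F^2\le Cn^{-2\alpha}|\mathcal B_j|$. Hence at most $n^{-\alpha}|\mathcal B_j|$ rows of $EZ^{(1)}$ have norm above $n^{-\alpha/4}$. This proves the claim for $j+1$.

For $j>1/\alpha$ the exceptional set is empty. By (14), $Z_i\to0$ uniformly over nodes with $\delta_0(\pi_i)\le-1/2$. The selected node $i_{k_*}$ is such a node, but its row of $Z$ is $e_{k_*}$. This is a contradiction.

#### Case III: $\|Z\|_F^2=o(n)$ and $\sigma_1>0$

Again $\tau_0>0$, so $\sigma\ge c$ and (P3) applies. We show that all selected nodes lie in $H$.

Obtain $P_0$ from $P$ by setting the rows and columns in $H^+$ to zero, and put $X_0=\mathrm{diag}(\xi)+P_0$. Then
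$$\|X-X_0\|\le n^{-\alpha}+Cn^{-1/4}\le Cn^{-\alpha}.$$
The matrix $X_0$ is the direct sum of a diagonal block on $H^+$ and a block $Y$ on the other nodes. At those other nodes, $\xi_i\le u-c\sigma$.

*Step 1: $Y$ has at most one eigenvalue in $[u,\infty)$. If it has one, the unit eigenvector $y$ can be chosen with all entries at least $c/\sqrt n$.*

A unit eigenvector with eigenvalue $\lambda\ge u$ satisfies $y_i=(P_0y)_i/(\lambda-\xi_i)$. This forces $\sigma\le C$ and $\|y\|_\infty\le C/\sqrt n$. The top eigenvector can be taken nonnegative, and (10) then gives $y_i\ge c/\sqrt n$.

Suppose there were a second such unit eigenvector $z\perp y$. Its positive and negative parts $z_+,z_-$ would both have $\ell_1$ norm at least $c\sqrt n$. By (10),
$$\lambda_1(Y)\ge|z|'Y|z|=z'Yz+4z_+'P_0z_-\ge u+c .$$
Since $\sigma\le C$, this gives $\lambda_1(X)\ge\max_i\xi_i+c/2$. Lemma 3 applied to the eigenvector equation gives $\|v_1\|_\infty\le C$. But then
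$$\sqrt n=\|v_1\|=\|Zv_1(\hat{\mathcal I})\|=o(\sqrt n),$$
which is impossible.

*Step 2: The span of $V$ concentrates on $H$.*

By (4) and (P3), $\lambda_K(X)\ge u+s/(2\log n)$. Put $\eta=Cn^{-\alpha}\log^{3/2}n$. By the Davis–Kahan theorem, every unit vector in the span of $V$ is within $\eta$ of the space spanned by the coordinates in $H$ and by $y$, if $y$ exists.

Since $K\ge2$, the span of $V$ contains a unit vector $x$ orthogonal to $y$. If $y$ does not exist, take any unit vector. The norm of $x$ outside $H$ is at most $\eta$. Hence $\|x\|_\infty\ge c/\sqrt{\log n}$, and Lemma 1 gives $\|x(\hat{\mathcal I})\|\ge c/\sqrt{\log n}$.

The law $\mu$ gives no mass to hyperplanes. For small $a$, the set
$$J=\{i\in J_a\setminus H^+:\ |\pi_ix(\hat{\mathcal I})|\ge a\|x(\hat{\mathcal I})\|\}$$
therefore has at least $n/2$ elements. On $J$, equation (9) gives $|x_i|\ge\theta_ia\|x(\hat{\mathcal I})\|/2$. It follows that $\|Z(J,:)\|_F\le C\eta\sqrt{\log n}$.

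Every unit vector in the span of $V$ consequently has norm at most $C\eta\sqrt{\log n}$ on $J$. Since $y$ has norm at least $c$ on $J$, the component along $y$ obeys the same bound. So does the norm outside $H$.

Apply this to a column of $Z$. Its entries are bounded and $|H|\le\log n$, so its norm is $O(\sqrt{\log n})$. Its entries outside $H$ are therefore $O(\eta\log n)=o(1)$. Since $Z(i_k,k)=1$, every $i_k$ lies in $H$. But $i_{k_*}\in U$, which contradicts (P3).

All three cases are impossible, and Theorem 2 follows. ∎

### A.4 Proof of Theorem 3

Both $\max_i\xi_i$ and $\xi_{(K)}$ tend to $\sigma_0$ in probability. For $\sigma_0=0$, this follows from Lemma 2(a) and full support. For $\sigma_0>0$, we have $d\to0$ and $\Delta\to0$, and it follows from Lemma 4 and full support.

Also $n^{-1}\sum_i(\xi_i-\pi_i\beta)^2\to0$ in probability, because $\mathrm{Var}(\xi_i)\le C\sigma^2/\log n$. We argue along outcomes on which these limits and Lemma 2 hold.

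For $\lambda>\max_i\xi_i$, Sylvester's law of inertia shows that the number of eigenvalues of $\mathrm{diag}(\xi)+P$ above $\lambda$ equals the number of eigenvalues above one of
$$M^{1/2}\Big(\frac1n\sum_i\frac{\pi_i'\pi_i}{\lambda-\xi_i}\Big)M^{1/2}.$$
This is the usual reduction for finite-rank perturbations; see Benaych-Georges and Nadakuditi (2011). For $\lambda>\sigma_0$, the displayed matrix tends to $F(\lambda)$, whose eigenvalues decrease strictly and continuously to zero as $\lambda$ grows. Together with (4), this gives $\lambda_k(X)\to\lambda_k^*$ for $k\le r$ and $\lambda_k(X)\to\sigma_0$ for $r<k\le K$.

For every $k\le K$, with $w_k=M\Pi'v_k/n$, the eigenvector equation is
$$(\lambda_k(X)-\xi_i)v_k(i)=\pi_iw_k+(Ev_k)_i,\qquad\|Ev_k\|=o(\sqrt n). \tag{15}$$

*Part 1.* For $k\le r$, the factor on the left is bounded below. Lemma 3 gives $\|v_k\|_\infty\le C$, and (15) gives the stated approximation. Since $\|v_k\|^2=n$, we also get $\|w_k\|\ge c$.

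*Part 2.* If $\beta=0$ and $\sigma_0=0$, then $r=K$ and there is nothing to prove. Otherwise $\sigma_0-\pi\beta>0$ for $\mu$-almost every $\pi$.

Let $k>r$, let $w$ be a subsequential limit of $w_k$, and put $f(\pi)=\pi w/(\sigma_0-\pi\beta)$. After $o(n)$ nodes are discarded, (15) shows that $v_k(i)-f(\pi_i)\to0$ in mean square on $\{i:\sigma_0-\pi_i\beta\ge a\}$. The fraction of remaining nodes tends to zero with $a$. By Cauchy–Schwarz, so does their contribution to $\Pi'v_k/n$. Hence
$$\int f^2d\mu\le1,\qquad w=M_0\int\pi'f\,d\mu .$$
Dominated convergence gives $F(\lambda)M_0^{-1/2}w\to M_0^{-1/2}w$ as $\lambda\downarrow\sigma_0$. If $w\ne0$, some $f_j$ equals one, which is excluded. Thus $w=0$ and $f=0$. Letting $a\to0$ slowly proves both assertions.

*Part 3.* Since $1\le r<K$, the whole top eigenspace lies in the span of $V$. It contains a nonnegative vector $v$ with $\|v\|^2=n$, and $v$ is bounded as in Part 1. By (10) and (15), $v(i)\ge c$ for all but $o(n)$ nodes. From $v=Zv(\hat{\mathcal I})$, we get $\|\max(0,Z_i)\|_1\ge c$ at these nodes.

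By Part 2, $\|v_K\|_\infty\to\infty$, so $\|v_K(\hat{\mathcal I})\|\to\infty$. The unit vector $x=v_K(\hat{\mathcal I})/\|v_K(\hat{\mathcal I})\|$ therefore satisfies $\|Zx\|=o(\sqrt n)$. Thus all but $o(n)$ rows $\hat\pi_i$ either have a zero entry or satisfy $\hat\pi_ix=o(1)$.

By Condition 1 and compactness, there is $a>0$ such that, for large $n$ and every unit vector $x$, at least half the true rows have $\min_k\pi_i(k)\ge a$ and $|\pi_ix|\ge a$. Under every labeling, the average error is therefore at least $a/2-o(1)$. ∎

### A.5 Proof of Theorem 4

Consider first the limit of each aggregate matrix divided by $L$, as $L\to\infty$ with $m$ and $\rho$ fixed. We measure it in units of $p\rho^2m$.

The diagonal of $\Pi'\Pi$ is $(2m,3m)$, the column sums of $\Pi$ are $(3m,4m)$, and $3(1-p)a^2=p$. The low-rank part is therefore $\Pi\,\mathrm{diag}(h_1,h_2)\Pi'$ with $(h_1,h_2)=(2,1)$. The mean degrees of the three node types are
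$$3/\rho,\qquad 3/\rho-1,\qquad 3/\rho-1/2 .$$
Up to a multiple of the identity, each limit is the low-rank part plus a diagonal matrix with the following values on the three types:
$$(\delta_1,\delta_2,\delta_3)=\begin{cases}(0,\ 0,\ 3/4)&\text{for SPSoS},\\(-2,\ -1,\ -3/4)&\text{for SPDSoS}.\end{cases}$$

Write $(n_1,n_2,n_3)=(m,2m,4m)$, and note that $n_1h_1=n_2h_2=2m$. The two nonzero eigenvalues of the low-rank part are at least $2m$. For large $m$, the selected eigenspace therefore lies in the three-dimensional invariant space of vectors that are constant on each type.

By the Davis–Kahan theorem, this eigenspace is within $O(1/m)$ of the column space of $\Pi$. Each type has at least $n/7$ nodes, so $\|V-\Pi T_0\|_{\max}=O(1/m)$ for a well-conditioned $T_0$. For $m\ge m_0$, SP thus selects one pure node from each community. The rows of $Z$ are then $e_1$, $e_2$ and some $(z_1,z_2)$.

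Let $y$ be the third eigenvector in the invariant space, with values $y_1,y_2,y_3$ on the three types. By Weyl's inequality, its eigenvalue $\lambda$ lies between $\min_k\delta_k$ and $\max_k\delta_k$. Since $y$ is orthogonal to both columns of $Z$, we can normalize it so that
$$(n_1y_1,n_2y_2,n_3y_3)=(-z_1,-z_2,1).$$
At a pure node of type $k$, the eigenvector equation reads $h_k(1/2-z_k)=(\delta_k-\lambda)z_k/n_k$. Hence
$$z_k=\frac{m}{2m+\delta_k-\lambda},\qquad \mathrm{err}=\frac{|z_1-z_2|}{z_1+z_2}=\frac{|\delta_1-\delta_2|}{4m+\delta_1+\delta_2-2\lambda}.$$
This error is exactly zero for SPSoS. For SPDSoS it equals $1/(4m+O(1))=7/(4n)+O(n^{-2})$.

It remains to account for finite $L$. The entries of $A_l^2$ are at most $n$. In the original units, the aggregate divided by $L$ therefore differs from its limit by $O_P(n^2/\sqrt L)$ in Frobenius norm, while the eigengap is at least $c\rho^2n^2$. By the Davis–Kahan theorem, $V$ changes by $O_P(\zeta)$ up to rotation. With probability tending to one, SP still selects one pure node from each community, and $Z$ changes entrywise by $O_P(\zeta)$. ∎

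## References

Abbe, E., Fan, J., and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 50.

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Airoldi, E. M., Blei, D. M., Fienberg, S. E., and Xing, E. P. (2008). Mixed membership stochastic blockmodels. *Journal of Machine Learning Research*, 9.

Benaych-Georges, F., and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Transactions of the American Mathematical Society*, 54.

Florescu, L., and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *Conference on Learning Theory*.

Gillis, N., and Vavasis, S. A. (2014). Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 36.

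Han, Q., Xu, K., and Airoldi, E. (2015). Consistent estimation of dynamic and multi-layer block models. *International Conference on Machine Learning*.

Lei, J., and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association*, 118.

Lei, J., Zhang, A. R., and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Annals of Statistics*, 52. arXiv:2311.07773.

Mao, X., Sarkar, P., and Chakrabarti, D. (2021). Estimating mixed memberships with sharp eigenvector deviations. *Journal of the American Statistical Association*, 116.

Park, T., and Arroyo, J. (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.

Paul, S., and Chen, Y. (2020). Spectral and matrix factorization methods for consistent community detection in multi-layer networks. *Annals of Statistics*, 48.

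Qing, H. (2024). Estimating mixed memberships in multi-layer networks. arXiv:2404.03916.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Xie, F. (2024). Bias-corrected joint spectral embedding for multilayer networks with invariant subspace: entrywise eigenvector perturbation and inference. arXiv:2406.07849.

Zhang, A. R., Cai, T. T., and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics*, 50.
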